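# Asymptotic sample allocation of Bayesian optimization with MCMC on pairwise posterior ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

MCMC-BO replaces Thompson sampling with a Markov chain that accepts a move according to the posterior odds that the proposed point beats the current one. Unlike the target of a Metropolis–Hastings chain, its stationary distribution depends on the proposal. We ask where the algorithm spends its samples, and answer this on a finite candidate set for every connected symmetric proposal and every positive, continuous, monotone acceptance rule. Each point has an integer level, obtained by counting downhill edges in spanning trees of the proposal graph. The samples concentrate on the top level, and under the odds rule each level below it costs one more iterated logarithm. The optimum need not be on the top level. On every proposal graph of diameter at least three, an open set of objectives gives every such rule linear regret almost surely, although the posterior identifies the optimum. For proposals with full support we find the exact logarithmic regret constant of the odds rule. On $K$ points it can exceed that of Thompson sampling by a factor of $K/4$.

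## Introduction

Thompson sampling (TS) is a standard method in Bayesian optimization (BO). It evaluates each candidate with the posterior probability that the candidate is optimal. Under a Gaussian process (GP) model this requires a joint draw over all candidates, which is expensive when there are many.

MCMC-BO (Anonymous n.d.; Yi et al. 2024) avoids the joint draw. It runs a Markov chain over the candidates and accepts a move from $x$ to $y$ with probability
$$\min\left\{1,\ \frac{\mathbb P(f(y)>f(x)\mid \text{data})}{\mathbb P(f(x)>f(y)\mid \text{data})}\right\}.$$
The stationary distribution then stands in for TS. The manuscript's regret analysis takes the proposal to be uniform, while the method is run with small steps and also has a variant that changes one coordinate at a time. For a true Metropolis–Hastings chain, this choice would affect only the mixing time. Pairwise odds, however, need not be ratios of a common density. We therefore ask: **which point does the algorithm converge to, and how does the answer depend on the proposal?**

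Consider four points on a path, with values $1,\,0,\,\tfrac12,\,\tfrac34$ and nearest-neighbor proposals. The algorithm samples all four infinitely often and learns that the first is best. Yet in $T$ rounds it evaluates the first point only $(\log T)^{4+o(1)}$ times, and its regret is asymptotic to $T/4$.

Informally, a downhill move into a point that has been sampled $n$ times is accepted with probability $e^{-\Theta(n)}$. Each downhill step along the path therefore takes a logarithm of the sample count, and each uphill step undoes one. The sizes of the steps enter only as constants, so the peak with the longer slope wins. We prove the form that this principle takes on an arbitrary graph, where the chain is generally not reversible.

**Contributions.** 1) We determine the growth of every sample count, for every proposal graph and acceptance function, in terms of one combinatorial quantity. 2) We deduce that no acceptance function avoids linear regret once the graph has diameter three or more. This failure survives horizon-tuned variance inflation and rare long jumps. 3) We show that the odds rule has logarithmic regret for all objectives exactly when the graph is complete, and we compute the constant.

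## Related Work

The closest work is MCMC-BO itself. It observes that the chain is not reversible and states a regret bound modeled on that of Chowdhury and Gopalan (2017), for discretizations that grow with time. We keep the discretization fixed, so our results do not directly contradict that statement. They do show that its reduction to uniform proposals loses generality. We know of no earlier description of the limiting allocation.

For exact TS with independent Gaussian priors, Fan and Glynn (2022) prove that the regret divided by $\log T$ converges almost surely to the constant of Lai and Robbins (1985). Bayesian guarantees for GP-TS are given by Russo and Van Roy (2014) and Takeno and Iwazaki (2026). Phan, Abbasi-Yadkori, and Domke (2019) show that small errors in the posterior can cause linear regret. In our setting the posterior is exact and consistent. Bloor et al. (2026) obtain guarantees for sampling from a Boltzmann density of an acquisition function, a target that does not depend on a proposal.

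Another line of research studies chains with rare transitions. The spanning-tree count used below is the stochastic potential of Freidlin and Wentzell (1984), Kandori, Mailath, and Rob (1993), and Young (1993). Balancing orders of magnitude across cuts is an idea of Connors and Kumar (1988). Our sorting argument is a nonlinear version of the uniqueness of max-balancing (Schneider and Schneider 1991). In this theory, transition rates are prescribed powers of one small parameter, and Bergin and Lipman (1996) show that state-dependent rates can change the selected state. Here the rates are generated by the data and can differ by towers of exponentials. We show that the unweighted count nevertheless governs the allocation.

Iterated scale functions also appear in the analysis of vertex-reinforced walks on the line (Basdevant, Schapira, and Singh 2014). Random search by noisy comparisons is classical in simulation optimization (Andradóttir 1995).

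## Methods

Let $D$ be a set of $K\ge2$ candidates and let $f:D\to\mathbb R$ take distinct values. Write $x^*$ for the maximizer and $\Delta(x)=f(x^*)-f(x)$. In round $t$ the algorithm chooses $x_t$ and observes $f(x_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. Let $n_t(x)$ be the number of evaluations of $x$ in the first $t$ rounds. The regret is $R_T=\sum_x\Delta(x)n_T(x)$.

### Gaussian Process

The prior is $\mathcal N(0,\Gamma)$, where $\Gamma$ is any positive definite matrix. This includes squared exponential and Matérn kernels at distinct points. Let $\bar y_t(x)$ be the sample mean at $x$, or zero if $n_t(x)=0$. The posterior covariance and mean are
$$\Sigma_t=\big(\Gamma^{-1}+\sigma^{-2}\operatorname{diag}(n_t)\big)^{-1},\qquad \mu_t=(I-\Sigma_t\Gamma^{-1})\bar y_t. \tag{1}$$
The posterior probability that $y$ beats $x$ is $\Phi(z_t(x,y))$, where $\Phi$ is the standard normal distribution function and
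$$z_t(x,y)=\frac{\mu_t(y)-\mu_t(x)}{\rho_t(x,y)},\qquad \rho_t(x,y)^2=(e_y-e_x)^\top\Sigma_t(e_y-e_x).$$
The displayed formula in the MCMC-BO manuscript divides by the variance. We divide by the standard deviation, as its definition of the acceptance ratio requires.

### Markov Chain Monte Carlo Method

A *proposal* is a symmetric nonnegative matrix $q$ with zero diagonal and row sums at most one. Its graph $G$ has an edge wherever $q(x,y)>0$, and we assume that $G$ is connected.

An *acceptance function* is a continuous nondecreasing map $\psi:\mathbb R\to(0,1]$ with $\psi(-\infty)=0$. If instead $\psi(-\infty)>0$, all stationary probabilities stay bounded below and the regret is trivially linear. MCMC-BO uses the *odds rule*
$$\psi(z)=\min\{1,\Phi(z)/\Phi(-z)\}.$$
As in the analysis of MCMC-BO, the chain is run to stationarity in each round.

> **Algorithm 1: MCMC-BO at stationarity**
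>
> For $t=0,1,\dots$:
> 1. Set $P_t(x,y)=q(x,y)\psi(z_t(x,y))$ for $x\ne y$, and put the remaining mass on the diagonal.
> 2. Draw $x_{t+1}$ from the unique stationary distribution $\pi_t$ of $P_t$.
> 3. Evaluate $x_{t+1}$ and update the posterior.

## Theoretical Analysis

The allocation is described by two objects. The first depends only on which edges of $G$ point uphill, and the second only on $\psi$. All proofs are in the Appendix. We write $a_t\asymp b_t$ if there is a nonrandom $C$ such that, almost surely, $C^{-1}\le a_t/b_t\le C$ for all large $t$.

**Definition 1.** Give a directed edge $(a,b)$ cost $c(a,b)=1$ if $f(b)<f(a)$, and cost $0$ otherwise. Let $W(x)$ be the least total cost of a spanning tree of $G$ with all edges directed toward $x$. The *level* of $x$ is
$$H(x)=\max_yW(y)-W(x),$$
and $H^*=\max_xH(x)$. The *pass level* $h(x,y)$ is the largest $h$ such that some path from $x$ to $y$ stays in $\{H\ge h\}$. A *peak* is a point whose value exceeds those of all its neighbors.

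**Lemma 1.** *Give the directed edge $(a,b)$ the weight $w(a,b)=H(a)-c(a,b)$.*

*(a) For every nonempty $S\subsetneq D$, the largest weight of an edge leaving $S$ equals the largest weight of an edge entering $S$.*

*(b) Every edge satisfies $H(b)\ge H(a)-c(a,b)$. A peak lies exactly one level above each of its neighbors, and every maximizer of $H$ is a peak.*

*(c) If $g:D\to\mathbb Z$ increases by exactly one along every uphill edge, then $H-g$ is constant.*

On a tree, therefore, the level counts uphill steps minus downhill steps from a fixed root, up to a constant.

**Definition 2.** The *scale functions* of $\psi$ are
$$\Psi(u)=\int_0^u\frac{dr}{\psi(-\sqrt r)},\qquad \Lambda=\Psi^{-1}.$$
Superscripts denote iteration, with $\Psi^0$ the identity and $\Psi^{-j}=\Lambda^j$.

For the odds rule and for $\psi=\Phi$, the Gaussian tail gives $\log\Psi(u)\sim u/2$. Hence $\Lambda^j(u)\sim2\log^{(j)}u$ for $j\ge1$, where $\log^{(j)}$ is the $j$-fold logarithm.

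**Theorem 1.** *For every proposal and acceptance function, the following hold almost surely.*

*(i) Every $n_t(x)$ tends to infinity, $\mu_t\to f$, and $\Sigma_t\to0$.*

*(ii) For every $x$,*
$$\Lambda^{H(x)}\big(n_t(x)\big)\asymp\Lambda^{H^*}(t).$$

*(iii) If $H(x)<H(y)$, then $n_t(x)/n_t(y)\to0$.*

*(iv) For all $x,y$, with $h=h(x,y)$,*
$$\Lambda^{H(x)-h}\big(n_t(x)\big)\asymp\Lambda^{H(y)-h}\big(n_t(y)\big).$$

By (iii), all but a vanishing fraction of the samples go to the top level. This set does not depend on the kernel, the noise, the acceptance function, the sizes of the gaps, or the positive proposal weights.

Suppose the top level is a single point that can be reached from $x$ by an uphill path. Then (iv) gives, under the odds rule,
$$n_t(x)\asymp\log^{(H^*-H(x))}t .$$
A more permissive rule changes the scale but keeps the ranking. For $\psi(z)=1/(1+\min\{z,0\}^2)$ we have $\Psi(u)=u+u^2/2$, and (ii) becomes $n_t(x)\asymp t^{\,2^{H(x)-H^*}}$.

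We next show that the optimum can lie far below the top level. Let $u,v$ be at graph distance $r\ge2$. Call $f$ a *trap* for $(u,v)$ if $x^*=v$ and if, for $a,b\ne v$, we have $f(a)>f(b)$ whenever $a$ is closer to $u$ than $b$ is. Traps form a nonempty open set of objectives.

**Theorem 2.** *Let $\psi$ be any acceptance function.*

*(a) If $H(x^*)<H^*$, then $\liminf R_T/T>0$ almost surely.*

*(b) For a trap, $\Lambda(n_T(u))\asymp\Lambda(T)$ and $\Lambda(n_T(x^*))\asymp\Lambda^{r-1}(T)$. If $r\ge3$, then $R_T/T\to\Delta(u)$ almost surely.*

*(c) If $G$ has diameter at least three and $f$ is drawn from the prior, then $\liminf\mathbb E R_T/T>0$.*

The failure is not caused by a lack of information. By Theorem 1(i), the TS distribution computed from the same posterior converges to the point mass at $x^*$.

For the odds rule we also obtain exact constants.

**Theorem 3.** *Under the odds rule, the following hold almost surely.*

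*(a) If removing the edge $\{x,y\}$ disconnects $G$ and $f(x)>f(y)$, then*
$$\frac{\log n_t(x)}{n_t(y)}\to\frac{(f(x)-f(y))^2}{2\sigma^2}.$$

*(b) If $x^*$ is the only peak, then $n_t(y)/\log t\to\kappa(y)$ for each $y\ne x^*$. The constants are defined in increasing order of $f(y)$ by*
$$\kappa(y)=\max\left\{\frac{2\sigma^2}{\Delta(y)^2}\,\mathbf 1\{q(x^*,y)>0\},\ \ \frac{\sum_{a:f(a)<f(y)}\kappa(a)q(a,y)}{\sum_{b:f(b)>f(y)}q(y,b)}\right\}. \tag{2}$$
*In particular, $R_T/\log T\to\sum_{y\ne x^*}\Delta(y)\kappa(y)$.*

For a neighbor of $x^*$, the first term in (2) is the Lai–Robbins rate. The second counts visits made on the way up from worse points.

On a complete graph every objective has one peak. Every other connected graph has two points at distance two, and Theorem 2(b) then gives an objective with $R_T\ge T^{\alpha}$ eventually, for some $\alpha>0$. Thus *the odds rule has logarithmic regret for every objective if and only if the proposal graph is complete*.

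Finally, we consider two natural repairs: inflating the variance and allowing rare long jumps.

**Theorem 4.** *Fix $f$, $q$ and $\psi$. For each horizon $T$, run Algorithm 1 with a proposal $q_T$ and the acceptance function $\psi(z/v_T)$. Suppose that $q_T\to q$, that $q_T(x,y)=O(1/T)$ whenever $q(x,y)=0$, and that $1\le v_T=o(\sqrt T)$. Then $n_T(x)/T\to0$ in probability whenever $H(x)<H^*$, where $H$ is computed on the graph of $q$.*

## Examples

### Low-Dimensional Problems

Take the odds rule on a path, with $0<b<a<1$ and $b<b'<1$. Applying Theorem 3(a) to each edge gives the following.

| Values along the path | Levels | Almost sure behavior |
|---|---|---|
| $1,0,a$ | $1,0,1$ | $R_T=T^{a^2+o(1)}$ |
| $1,0,b,a$ | $1,0,1,2$ | $R_T\sim(1-a)T$ and $n_T(x^*)=(\log T)^{1/b^2+o(1)}$ |
| $1,a,0,b,b'$ | $2,1,0,1,2$ | $\log R_T=(\log T)^{b^2/a^2+o(1)}$ |

In the last row, the two endpoints have comparable values of $\log\log n_T$ but not of $\log n_T$. So the number of iterations in Theorem 1(iv) cannot be reduced in general.

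### High-Dimensional Problems

The Gibbs variant of MCMC-BO applies TS to one coordinate at a time. On $\{0,1\}^d$, with a uniformly chosen coordinate, this is Algorithm 1 with $q=1/d$ on the edges of the cube and $\psi=\Phi$. For $d\ge3$, a trap on two opposite corners has linear regret, and
$$n_T(x^*)=\big(\log^{(d-2)}T\big)^{\Theta(1)}.$$

Failure can also be typical. Take nearest-neighbor moves on $\{1,\dots,L\}^d$ with $L\ge4$. Let $f(x)=\sum_if_i(x_i)$, where the $f_i$ are independent copies of a nondegenerate Gaussian vector. By Lemma 1(c), $H$ is the sum of the one-dimensional levels, up to a constant. Let $p$ be the probability that the maximizer of $f_1$ is on its top level. Traps have positive probability, so $p<1$. By Theorem 2(a), the probability of sublinear regret is at most $p^d$.

On the same grid, consider Gaussian steps $q_T(x,y)\propto\exp(-\|x-y\|^2/(2s_T^2))$. Rescaling a proposal does not change $\pi_t$, so we may give nearest neighbors weight $1/K$. All other weights are then at most $e^{-1/(2s_T^2)}$. Theorem 4 applies whenever $s_T^2\le1/(2\log T)$.

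### Uniform Proposals

Let $q$ be uniform on $K=2k$ points, ranked from best to worst. Let all gaps approach a common value $\Delta>0$, and put $\beta=2\sigma^2/\Delta^2$. In the limit, (2) becomes
$$\kappa_j=\max\{\beta,\ S_{j+1}/(j-1)\},\qquad S_j=\sum_{i\ge j}\kappa_i.$$
Thus $S_{k+1}=k\beta$, and $S_j=S_{j+1}\,j/(j-1)$ for $2\le j\le k$. This gives $S_2=k^2\beta$, against $(K-1)\beta$ for TS. The ratio of the regret constants approaches $K^2/(4(K-1))>K/4$.

## Conclusion and Future Work

A chain driven by pairwise posterior comparisons allocates its samples according to a count of downhill edges. The proposal graph is therefore part of the acquisition rule. With local proposals, no choice of acceptance function makes the algorithm concentrate on the optimum for all objectives.

Our results are asymptotic, and the iterated-logarithm regime may begin very late. They assume a fixed finite candidate set and exact stationarity. On graphs with cycles, we have not determined in general which of several top-level points wins. Growing discretizations and inflation that changes within a run are also left open.

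## References

Andradóttir, S. 1995. A method for discrete stochastic optimization. *Management Science*, 41(12).

Anonymous. n.d. Improving sample efficiency of high dimensional Bayesian optimization with MCMC on approximated posterior ratio. Manuscript.

Basdevant, A.-L.; Schapira, B.; and Singh, A. 2014. Localization of a vertex reinforced random walk on $\mathbb Z$ with sub-linear weight. *Probability Theory and Related Fields*, 159.

Bergin, J.; and Lipman, B. L. 1996. Evolution with state-dependent mutations. *Econometrica*, 64(4).

Bloor, M.; Xu, L.; Stojic, H.; and Picheny, V. 2026. B3O: Scalable Boltzmann batch Bayesian optimization. arXiv:2606.30228.

Chowdhury, S. R.; and Gopalan, A. 2017. On kernelized multi-armed bandits. In *ICML*.

Connors, D. P.; and Kumar, P. R. 1988. Balance of recurrence order in time-inhomogeneous Markov chains with application to simulated annealing. *Probability in the Engineering and Informational Sciences*, 2.

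Fan, L.; and Glynn, P. W. 2022. The typical behavior of bandit algorithms. arXiv:2210.05660.

Freidlin, M. I.; and Wentzell, A. D. 1984. *Random Perturbations of Dynamical Systems*. Springer.

Kandori, M.; Mailath, G. J.; and Rob, R. 1993. Learning, mutation, and long run equilibria in games. *Econometrica*, 61(1).

Lai, T. L.; and Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1).

Phan, M.; Abbasi-Yadkori, Y.; and Domke, J. 2019. Thompson sampling and approximate inference. In *NeurIPS*.

Russo, D.; and Van Roy, B. 2014. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4).

Schneider, H.; and Schneider, M. H. 1991. Max-balancing weighted directed graphs and matrix scaling. *Mathematics of Operations Research*, 16(1).

Takeno, S.; and Iwazaki, S. 2026. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

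Williams, D. 1991. *Probability with Martingales*. Cambridge University Press.

Yi, Z.; Wei, Y.; Cheng, C. X.; He, K.; and Sui, Y. 2024. Improving sample efficiency of high dimensional Bayesian optimization with MCMC. arXiv:2401.02650.

Young, H. P. 1993. The evolution of conventions. *Econometrica*, 61(1).

## Appendix A Theoretical Analysis

Define the cumulative sampling probabilities and flows
$$N_t(x)=\sum_{s<t}\pi_s(x),\qquad F_t(x,y)=\sum_{s<t}\pi_s(x)P_s(x,y)\quad(x\ne y).$$
By stationarity, the total flow out of any set equals the total flow into it. Applied to single points, this gives
$$F_t(x,y)\le\min\{N_t(x),N_t(y)\}. \tag{3}$$

The function $\Psi$ is convex, with $\Psi(0)=0$, $\Psi(u)\ge u$, and $\Psi(u)/u\to\infty$. Hence $\Psi^j(u)$ is nondecreasing in $j\in\mathbb Z$, and for $j\ge0$ and $M\ge1$,
$$\Psi^j(Mu)\ge M\Psi^j(u),\qquad \Lambda^j(Mu)\le M\Lambda^j(u). \tag{4}$$

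We use two standard results.

- *Markov chain tree theorem* (Freidlin and Wentzell 1984, Chapter 6). For a finite irreducible chain, the stationary probability of $x$ is proportional to the sum, over spanning trees directed toward $x$, of the product of the transition probabilities on the tree.
- *Lévy's extension of the Borel–Cantelli lemmas* (Williams 1991, Section 12.15). Almost surely, $n_t(x)$ is bounded if $N_t(x)$ is bounded, and $n_t(x)/N_t(x)\to1$ otherwise.

We realize the observations as an independent sequence at each point, read in order as that point is evaluated.

### A.1 Levels

**Proof of Lemma 1.** Consider the chain with off-diagonal probabilities $q(a,b)\epsilon^{c(a,b)}$, as $\epsilon\downarrow0$. By the tree theorem, its stationary mass at $a$ has exact order $\epsilon^{H^*-H(a)}$. Its flow along $(a,b)$ therefore has order $\epsilon^{H^*-w(a,b)}$. Equating the flows into and out of $S$ proves (a).

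Taking $S=\{b\}$ gives $w(a,b)\le H(b)$. If $b$ is a peak, it gives $H(a)\le H(b)-1$ for each neighbor $a$, and the reverse inequality follows from the edge $(b,a)$. From any other point there is an uphill path to a peak. Along it, $H$ never decreases and increases at the last step. This proves (b).

Under the hypothesis of (c), the chain is reversible with respect to $\epsilon^{-g}$. Hence $H-g$ is constant. ∎

### A.2 The Posterior

**Lemma 2.** *Almost surely, every point is evaluated infinitely often. This also holds if $\psi$ is a positive constant.*

*Proof.* Otherwise, by connectedness, there is an edge $\{x,y\}$ with $n_t(x)\to\infty$ and $n_t(y)$ bounded. By Lévy's lemma, $N_t(x)\to\infty$ and $N_t(y)$ is bounded.

The strong law shows that $\bar y_t$ is bounded. Since $\Sigma_t\preceq\Gamma$, (1) shows that $\mu_t$ is bounded. By Cauchy–Schwarz,
$$1=\big((e_y-e_x)^\top e_y\big)^2\le\rho_t(x,y)^2\big((\Gamma^{-1})_{yy}+n_t(y)/\sigma^2\big).$$
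So $z_t(x,y)$ is bounded, and $P_t(x,y)$ is bounded away from zero. Then $F_t(x,y)\to\infty$, which contradicts (3). ∎

Suppose $m_t=\min_xn_t(x)\ge1$, and put $\eta_t=\sigma^2\|\Gamma^{-1}\|/m_t$. Then
$$\sigma^{-2}\operatorname{diag}(n_t)\preceq\Sigma_t^{-1}\preceq(1+\eta_t)\sigma^{-2}\operatorname{diag}(n_t).$$
Together with (1), this gives
$$\|\Sigma_t\|\le\frac{\sigma^2}{m_t},\qquad \|\mu_t-\bar y_t\|\le\eta_t\|\bar y_t\|,\qquad \frac1{1+\eta_t}\le\frac{\rho_t(x,y)^2}{\sigma^2\big(1/n_t(x)+1/n_t(y)\big)}\le1. \tag{5}$$

**Definition 3.** Fix $A\ge1$. A run is *regular after* an integer $\tau\ge1$ if, for all $s\ge\tau$, we have $n_s/4\le N_s\le4n_s$ at every point, and
$$\sqrt{\min\{N_s(x),N_s(y)\}/A}\ \le\ z_s(y,x)\ \le\ \sqrt{AN_s(y)}\qquad\text{whenever }f(x)>f(y). \tag{6}$$

**Lemma 3.** *There is an $A$, depending only on $f$ and $\sigma$, with the following property. For each $\delta\in(0,1)$ there is an $n_0$, independent of $q$ and $\psi$, such that with probability at least $1-\delta$ the run is regular after every $\tau$ with $m_\tau\ge n_0$.*

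*Proof.* For each $x$, the processes
$$\exp\big(n_t(x)-(e-1)N_t(x)\big)\quad\text{and}\quad\exp\big((1-e^{-1})N_t(x)-n_t(x)\big)$$
are nonnegative supermartingales starting at one. Put $\ell=\log(4K/\delta)$. By the maximal inequality, with probability at least $1-\delta/2$ we have $n_t\le2N_t+\ell$ and $N_t\le2(n_t+\ell)$ at all points and times. These imply $n_t/4\le N_t\le4n_t$ once $n_t\ge2\ell$.

Take $n_0\ge2\ell$ large enough. By the strong law for each observation sequence and by (5), with probability at least $1-\delta/2$ the following hold for all $x\ne y$ whenever $m_t\ge n_0$:
$$\frac12\le\frac{\mu_t(x)-\mu_t(y)}{f(x)-f(y)}\le\frac32,\qquad \frac{\sigma^2}2\le\rho_t(x,y)^2\min\{n_t(x),n_t(y)\}\le2\sigma^2.$$
These bounds give (6), with $A$ depending only on the gaps and $\sigma$. ∎

### A.3 Edges and Cuts

For use in Theorem 4, the next two lemmas allow the proposal to have extra edges outside $G$. Let $q_0>0$ be a lower bound for its weights on the edges of $G$.

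**Lemma 4.** *Suppose the run is regular after $\tau$, and let $t\ge\tau$. For every edge $\{x,y\}$ of $G$ with $f(x)>f(y)$:*

*(a) $F_t(y,x)\ge q_0\psi(0)\,(N_t(y)-\tau)$;*

*(b) $\Lambda(N_t(x))\le(A+1/q_0)N_t(y)+\tau$;*

*(c) $F_t(x,y)\le A\Lambda(N_t(x))+\tau$.*

*Proof.* For $s\ge\tau$ we have $z_s(y,x)\ge0$, which proves (a).

By (3) and the upper bound in (6),
$$N_t(y)\ge F_t(x,y)\ge q_0\,\psi\big(-\sqrt{AN_t(y)}\big)\,(N_t(x)-\tau).$$
Since $\psi\le1$ and $\Psi(u+u')\ge u'/\psi(-\sqrt u)$, we obtain
$$N_t(x)\le\frac{\tau+N_t(y)/q_0}{\psi\big(-\sqrt{AN_t(y)}\big)}\le\Psi\big(AN_t(y)+N_t(y)/q_0+\tau\big).$$
This proves (b).

For (c), put $g_s=\max\{F_s(x,y)-\tau,0\}/A$, so that $g_\tau=0$. The flow grows by at most one per round. Hence, by (3),
$$g_{s+1}\le F_s(x,y)/A\le\min\{N_s(x),N_s(y)\}/A.$$
For $s\ge\tau$, the lower bound in (6) now gives $z_s(x,y)\le-\sqrt{g_{s+1}}$. Thus $g_{s+1}-g_s\le\pi_s(x)\psi(-\sqrt{g_{s+1}})$, and
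$$\Psi(g_{s+1})-\Psi(g_s)\le\frac{g_{s+1}-g_s}{\psi(-\sqrt{g_{s+1}})}\le\pi_s(x).$$
Summing gives $\Psi(g_t)\le N_t(x)$, which is (c). ∎

Define
$$\nu_t(x)=\Lambda^{H(x)}(N_t(x)),\qquad E_t(a,b)=\Lambda^{c(a,b)}(N_t(a))=\Psi^{w(a,b)}(\nu_t(a)).$$
The true flow on a downhill edge may be much smaller than $E_t$. The next lemma shows that $E_t$ is still balanced across every cut, up to a constant.

**Lemma 5.** *Suppose the run is regular after $\tau$, that $\Lambda(N_t(x))\ge2\tau$ for all $x$, and that the total flow up to time $t$ on edges outside $G$ is at most $\tau$. There is $C\ge1$, depending only on $K,A,q_0$ and $\psi(0)$, such that:*

*(a) for every $S\subset D$ and every edge $e$ of $G$ leaving $S$, some edge $e'$ of $G$ entering $S$ satisfies $E_t(e)\le CE_t(e')$;*

*(b) $\max_x\nu_t(x)\le C^{K-1}\min_x\nu_t(x)$.*

*Proof.* Let $x,y$ be the endpoints of $e$, named so that $f(x)>f(y)$. Since $N_t(y)\ge2\tau$, parts (b) and (a) of Lemma 4 give, for either orientation of $e$,
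$$E_t(e)\le(A+1/q_0+1)N_t(y)\le C_1F_t(y,x),\qquad C_1=\frac{2(A+1/q_0+1)}{q_0\psi(0)}.$$
The edge $(y,x)$ crosses the cut, and the total flows in the two directions are equal. So $F_t(y,x)$ is at most the total flow into $S$.

On every edge of $G$ we have $E_t\ge2\tau$, and hence $F_t\le(A+1)E_t$ by (3) and Lemma 4(c). The total flow into $S$ is therefore at most
$$\big(K^2(A+1)+1\big)\max_{e'\text{ entering }S}E_t(e').$$
This proves (a).

For (b), fix a nonempty $S\subsetneq D$. By Lemma 1(a), the largest weights across the cut in the two directions have a common value $j$. We have $j\ge0$, because some uphill edge crosses the cut. Choose $e=(a,b)$ leaving $S$ with weight $j$, and let $e'=(a',b')$ be given by (a). Then
$$\Psi^j(\nu_t(a))=E_t(e)\le C\,\Psi^{w(e')}(\nu_t(a'))\le C\,\Psi^j(\nu_t(a')). \tag{7}$$
By (4), $\nu_t(a)\le C\nu_t(a')$, where $a\in S$ and $a'\notin S$.

Now sort the points by decreasing $\nu_t$ and let $S$ consist of the first $k$. The $k$-th value is then at most $C$ times the $(k+1)$-st. Multiplying over $k$ proves (b). ∎

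### A.4 Proof of Theorem 1

Part (i) follows from Lemma 2, the strong law, and (5). By Lemmas 2 and 3, almost surely the run is regular after some finite $\tau$, and all $N_t(x)$ tend to infinity. So Lemma 5 applies for all large $t$. By regularity and (4), it suffices to prove (ii)–(iv) with $N_t$ in place of $n_t$.

**(ii)** A point of level $H^*$ has $\nu_t\le\Lambda^{H^*}(t)$. Some point has $N_t\ge t/K$, and there $\nu_t\ge\Lambda^{H^*}(t)/K$. Lemma 5(b) completes the proof.

**(iii)** The values $\nu_t(x)$ are comparable and tend to infinity. For any $M\ge1$ we therefore have $\Psi(\nu_t(y))\ge M\nu_t(x)$ eventually. For integers $0\le i<j$, (4) then gives
$$\Psi^j(\nu_t(y))\ge\Psi^i\big(\Psi(\nu_t(y))\big)\ge M\Psi^i(\nu_t(x)).$$
Thus, for all $x$ and $y$,
$$\Psi^i(\nu_t(x))=o\big(\Psi^j(\nu_t(y))\big)\qquad(0\le i<j). \tag{8}$$
Take $i=H(x)$ and $j=H(y)$.

**(iv)** Let $U$ be the connected component of $\{H\ge h\}$ containing $x$ and $y$. For a nonempty $S\subsetneq U$, choose $j$, $e=(a,b)$ and $e'=(a',b')$ as in the proof of Lemma 5(b). An uphill edge inside $U$ crosses the cut, so $j\ge h$.

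If $a'\notin U$, then $H(a')<h$, because $a'$ is adjacent to $U$. By (8),
$$E_t(e')\le\Psi^{H(a')}(\nu_t(a'))=o(E_t(e)).$$
For large $t$ this contradicts the choice of $e'$. So $a'\in U\setminus S$.

Write $\Psi^j=\Psi^{j-h}\circ\Psi^h$ in (7) and apply (4). This gives $\Psi^h(\nu_t(a))\le C\Psi^h(\nu_t(a'))$. Sorting the points of $U$ as before shows that the values $\Psi^h(\nu_t)=\Lambda^{H-h}(N_t)$ on $U$ lie within a factor $C^{K-1}$ of one another. ∎

### A.5 Proof of Theorem 2

**(a)** Theorem 1(iii) gives $n_T(x^*)=o(T)$, and all other gaps are positive.

**(b)** The points $u$ and $v$ are peaks. Every other point has a neighbor closer to $u$, and that neighbor has a larger value. So there are no other peaks.

We claim that $H=H(u)-j$ at distance $j$ from $u$, for $0\le j\le r-1$. The lower bound follows from Lemma 1(b). For the upper bound, suppose the claim holds for some $j\le r-2$. Every edge leaving the ball of radius $j$ is downhill and so has weight $H(u)-j-1$. Each point $b$ at distance $j+1$ is the tail of an uphill edge entering the ball, of weight $H(b)$. Lemma 1(a) gives $H(b)\le H(u)-j-1$, which proves the claim.

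Since $v$ is a peak, $H(v)=H(u)-r+2$, and all its neighbors have level $H(v)-1$. A shortest path from $u$ to $v$ then shows that $h(u,v)=H(v)-1$. By Theorem 1(iv),
$$\Lambda(n_T(v))\asymp\Lambda^{r-1}(n_T(u)).$$
If $r\ge3$, then $u$ is the only top-level point, so $n_T(u)/T\to1$ and the claims follow. If $r=2$, then $n_T(u)+n_T(v)\sim T$, and the display together with (4) shows that both sides are comparable to $\Lambda(T)$.

**(c)** The traps for a pair at distance three have positive prior probability. Apply (b) and Fatou's lemma. ∎

### A.6 Proof of Theorem 3

We have $n_t\sim N_t$ at every point, and uphill proposals are eventually always accepted. Put $\theta(x,y)=(f(x)-f(y))^2/(2\sigma^2)$. If $f(x)>f(y)$ and $H(x)>H(y)$, then Theorem 1(iii), (5), and the Gaussian tail give
$$\psi(z_s(x,y))=\exp\big(-(\theta(x,y)+o(1))N_s(y)\big). \tag{9}$$

**(a)** Lemma 1(a), applied to the cut formed by this edge, gives $H(x)=H(y)+1$. Stationarity across the same cut and (9) give
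$$\pi_s(x)=\pi_s(y)\exp\big((\theta(x,y)+o(1))N_s(y)\big).$$
Here $\pi_s(y)=N_{s+1}(y)-N_s(y)\le1$. For each small $\epsilon>0$, the sum over $s<t$ is thus bounded above and below, up to additive and multiplicative constants, by $\int_0^{N_t(y)}e^{(\theta(x,y)\pm\epsilon)u}\,du$. Taking logarithms proves (a).

**(b)** The only top-level point is $x^*$, so $N_t(x^*)\sim t$. Each $y\ne x^*$ has an uphill path to $x^*$, so $h(y,x^*)=H(y)$. Theorem 1(iv) gives $N_t(y)=O(\log t)$. By Lemma 4(c), every downhill flow from a point other than $x^*$ is $O(\log\log t)$.

Put $Q(y)=\sum_{b:f(b)>f(y)}q(y,b)>0$. Flow balance at $y$ reads
$$Q(y)N_t(y)=\sum_{a:f(a)<f(y)}q(a,y)N_t(a)+F_t(x^*,y)+O(\log\log t).$$
We use induction in increasing order of $f(y)$. Let $J$ be the second term in the maximum in (2). The induction hypothesis gives
$$N_t(y)=J\log t+F_t(x^*,y)/Q(y)+o(\log t). \tag{10}$$
If $q(x^*,y)=0$, this is the claim. Otherwise put $\theta=\theta(x^*,y)$ and $\beta=1/\theta$, and fix $\epsilon>0$.

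For the lower bound, (3) and (9) give
$$N_t(y)\ge q(x^*,y)\big(N_t(x^*)-O(1)\big)e^{-(\theta+\epsilon)N_t(y)}.$$
Take logarithms and let $\epsilon\downarrow0$. Together with (10), this shows that $\liminf N_t(y)/\log t\ge\max\{\beta,J\}$.

For the upper bound, call a round $s\ge1$ *saturated* if $N_s(y)>(\beta+\epsilon)\log s$. By (9), such a round adds at most $s^{-1-\theta\epsilon+o(1)}$ to the flow from $x^*$ to $y$. The saturated rounds therefore contribute a finite total. Let $s$ be the last unsaturated round before $t$, or $s=1$ if there is none. Then $F_t(x^*,y)-F_s(x^*,y)=O(1)$. The error in (10) is $o(\log t)$ uniformly over times up to $t$, so subtracting (10) at times $s$ and $t$ gives
$$N_t(y)\le(\beta+\epsilon)\log s+J(\log t-\log s)+o(\log t)\le\big(\max\{\beta,J\}+\epsilon+o(1)\big)\log t.$$
This completes the induction. ∎

### A.7 Proof of Theorem 4

The acceptance function $\psi(z/v)$ has scale function $\Lambda_v(u)=v^2\Lambda(u/v^2)$. By (4), $\Lambda_v\ge\Lambda$ for $v\ge1$.

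It suffices to consider subsequences along which $v_T\to v\in[1,\infty]$. Call the algorithm with proposal $q$ and acceptance $\psi(z/v)$ the limit algorithm, reading $\psi(z/\infty)$ as $\psi(0)$. By the tree theorem, the sampling probabilities after each fixed history converge to those of the limit algorithm. By Scheffé's lemma, the law of any fixed number of initial rounds converges in total variation.

Fix $\delta\in(0,1)$ and take $n_0$ from Lemma 3. By Lemma 2, there are fixed times $\tau\le\tau'$ such that, in the limit algorithm, each of the events
$$m_\tau\ge n_0,\qquad m_{\tau'}\ge4\Psi(2\tau)$$
has probability greater than $1-\delta$. The total flow outside $G$ up to time $T$ is bounded by a constant, by the hypothesis on $q_T$. We choose $\tau$ larger than this constant.

For large $T$, with probability at least $1-3\delta$, the run with horizon $T$ therefore satisfies the hypotheses of Lemma 5 at $t=T$. The constant $C$ does not depend on $T$. Comparing $x$ with a top-level point, and writing $M_T=T/v_T^2$, we get
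$$\Lambda^{H(x)}\big(N_T(x)/v_T^2\big)\le C^{K-1}\Lambda^{H^*}(M_T).$$
By concavity, the left side is at least $(N_T(x)/T)\,\Lambda^{H(x)}(M_T)$. Hence
$$\frac{n_T(x)}T\le\frac{4N_T(x)}T\le4C^{K-1}\frac{\Lambda^{H^*}(M_T)}{\Lambda^{H(x)}(M_T)}.$$
The right side tends to zero, since $M_T\to\infty$, $H(x)<H^*$, and $\Lambda(u)/u\to0$. As $\delta$ was arbitrary, the theorem follows. ∎
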